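\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\MM}{\mathbb M}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\detp}{{\det}_+}
\newcommand{\psum}{\sideset{}{'}\sum}

\title{Vacuum statistics and the smallest Hessian eigenvalues\\ in a random axion landscape with many terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A potential for $N$ axions made of $P\gg N$ periodic terms is often replaced by a random Gaussian field. The central limit theorem does not justify this at the vacua, which are exponentially rare among stationary points. We prove that the Gaussian vacuum statistics hold as soon as $P/N\to\infty$. We assume independent symmetric sub-Gaussian integer charges with a fixed law, uniform random phases, analytic terms of comparable size and of finitely many shapes, and $\ln P=o(N)$. Up to a factor $e^{o(N)}$, we find the mean number of stationary points and the number of vacua in a single typical landscape. For cosines with charge variance $\bar q^2$ the latter is $(2\pi\bar q^2N/e^3)^{N/2}$. We also find the energy and the Hessian spectrum of almost all these vacua. Finally, for typical fixed charges and vacua sampled from the ensemble of phases, we determine the joint limit law of the smallest Hessian eigenvalues. In units where the spectrum fills $[0,4]$, the probability that $N\lambda_{\min}>t$ tends to $e^{-t}I_1(2\sqrt{2t})/\sqrt{2t}$, whatever the charge distribution and the shapes of the terms.
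\end{abstract}

\section{Introduction}

String compactifications can contain hundreds of axions, and non-perturbative effects give them a potential of the form
\begin{equation}\label{U}
U(\theta)=\sum_{a=1}^P\Lambda_a^4f_a(q_a\cdot\theta+\delta_a),\qquad \theta\in\TT^N=(\RR/2\pi\mathbb Z)^N .
\end{equation}
Here the $f_a$ are periodic functions and the $q_a$ are the rows of an integer charge matrix $Q$. This is one of the few explicit candidates for a cosmological landscape. One would like to know how many vacua it has, what their energies are, and how light the lightest fields in a vacuum can be.

For cosines with $P=N$ there are $|\det Q|$ vacua, and lattice methods apply when $P-N$ is small \cite{Bach,BEJK,Gendler}. Small values of $N$ have been studied numerically \cite{MV}. For $P\gg N$ the practice is to replace (\ref{U}) by an isotropic Gaussian field \cite{BEJK}, whose stationary points were counted in Refs.~\cite{Fyo,BD,FN,EGM}. Yamada and Vilenkin \cite{YV} examined the lower end of the Hessian spectrum at Gaussian minima. They estimated that the smallest eigenvalue is about $1/N$ of the width of the spectrum, and drew conclusions about vacuum stability and inflation. In their Appendix A they conjectured that these results apply to (\ref{U}) for $P\gg N$, even for charge distributions that break rotational invariance.

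The evidence for this is a comparison of correlators at a generic point, and it leaves a wide gap. A vanishing gradient and a positive Hessian are large deviations. The gradient and the Hessian are functions of the same phases, so they are far from independent. Moreover, for fixed charges the Hessian lies in a linear space of dimension at most $P$. For $P<N(N+1)/2$ its law is therefore singular with respect to the isotropic Gaussian one, and no formula for the joint density of its eigenvalues is available.

In this paper we prove the conjecture for the number of vacua, for their energies and spectra, and for the smallest eigenvalues, under assumptions (A1)--(A3) below. The ratio $P/N$ may diverge arbitrarily slowly, and the counting formula fails if it stays bounded. In two respects we obtain more than the Gaussian calculations of Refs.~\cite{BD,YV} provide. We count the vacua of a single realization, and not only their mean number. For the ensemble of phases, we also replace the estimate $\lambda_{\min}\sim1/N$ by an exact joint limit law.

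The closest earlier calculation is that of Lacroix-A-Chez-Toine and Fyodorov \cite{LF}. They found the growth rates of the mean numbers of stationary points and minima for a superposition of plane waves in a confining parabola, at fixed $P/N$. Related formulas appear in Ref.~\cite{MBB}. These works average over rotationally invariant wave vectors, an option which integer charges do not offer. For Gaussian spin glasses, typical numbers of minima have been obtained from a second moment of the Kac--Rice formula \cite{Subag}. We know of no earlier proof, for $P\gg N$, of the typical number of vacua of (\ref{U}) or of a limit law for their smallest eigenvalues.

Our starting point is that, for any analytic periodic $f$, the mean of $f''$ at a given value of $f'$ is zero. Hence, once all first derivatives are fixed, the Hessian is a sum of independent centered matrices of rank one. This gives the mean numbers and exact identities for the small eigenvalues. The passage to a single landscape uses the randomness of the charges: a small fraction of the entries of $Q$ is enough to decorrelate the phases at two points, while hardly changing the derivatives of $U$ at given phases.

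Section~\ref{sec:model} specifies the model and states the results. In Sec.~\ref{sec:fixed} we describe the Hessian at a fixed gradient. Mean numbers are calculated in Sec.~\ref{sec:mean}, the vacua of a single landscape are counted in Sec.~\ref{sec:single}, and the smallest eigenvalues are treated in Sec.~\ref{sec:edge}. Section~\ref{sec:appl} discusses some implications and Sec.~\ref{sec:concl} concludes. Three preparatory lemmas are proved in Appendix~\ref{app}.

\section{Random axion potentials}\label{sec:model}

\subsection{The model}

We make the following assumptions throughout.
\begin{itemize}
\item[(A1)] The charges $q_{ai}$ are independent integers with a common law. This law is symmetric, sub-Gaussian and independent of $N$, and has variance $\bar q^2>0$. The phases $\delta_a$ are uniform and independent of each other and of the charges.
\item[(A2)] The $f_a$ are taken from a fixed finite list of non-constant, real-analytic, $2\pi$-periodic functions. The $\Lambda_a$ lie in a fixed compact subset of $(0,\infty)$. Both are deterministic.
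\item[(A3)] $N\to\infty$, $P/N\to\infty$ and $\ln P=o(N)$.
\end{itemize}
Both charge distributions considered in Ref.~\cite{YV}, the discrete Gaussian and the flat one, are included. We do not need $\bar q\gg1$.

Angular brackets denote the average over a circle. As in Ref.~\cite{YV}, we put $\bar U=\sum_a\Lambda_a^4\langle f_a\rangle$ and
\begin{equation}
E=\sum_a\Lambda_a^8\big\langle(f_a-\langle f_a\rangle)^2\big\rangle,\qquad
B=-\bar q^2\sum_a\Lambda_a^8\langle f_a'^2\rangle,\qquad
A=\bar q^4\sum_a\Lambda_a^8\langle f_a''^2\rangle .
\end{equation}
The normalized gradient and Hessian are
\begin{equation}
g=\nabla U/\sqrt{|B|},\qquad H=\nabla^2U/\sqrt{NA}.
\end{equation}
The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_N$; the variable $\mu$ of Ref.~\cite{YV} is $\lambda/\sqrt2$. We count only non-degenerate stationary points, and a \emph{vacuum} is a stationary point with $H\succ0$.

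Let $\rho_W$ be the semicircle law on $[-2,2]$, and define
\begin{equation}
\cN_0=\left(\frac{2\pi NA}{|B|}\right)^{N/2},\qquad
\Omega(x)=\int\ln|x+\lambda|\,d\rho_W(\lambda),\qquad S(x)=\Omega(x)-\frac{x^2}2 .
\end{equation}
Every real $x$ can be written as $x=t+1/t$, with $t$ on the unit circle or real with $|t|>1$. Then
\begin{equation}\label{S}
S(x)=\ln|t|-1-\tfrac12\operatorname{Re}t^2,\qquad S'(x)=-\operatorname{Re}t .
\end{equation}
Thus $S$ is strictly concave, with $S(0)=-1/2$ and $S(2)=-3/2$. It is the complexity of the isotropic Gaussian model \cite{BD}.

\subsection{Results}

A statement holds \emph{for typical charges} if there are sets $\mathcal Q_N$ of charge matrices, with probability tending to one, such that it holds along every sequence $Q\in\mathcal Q_N$. Unless we say otherwise, $\EE$ and $\PP$ refer to the phases, with $Q$ fixed.

Let $\cN_{\rm st}(\mathcal I)$ be the number of stationary points with $N^{-1}\Tr H\in\mathcal I$. Let $\cN_{\rm vac}(\nu)$ be the number of vacua with $\lambda_1>\nu$.

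\begin{theorem}[Mean numbers]\label{T1}
Assume {\rm(A1)--(A3)}. For typical charges, every fixed nonempty open interval $\mathcal I$ and every fixed $\nu\ge0$,
\begin{equation}
\EE\,\cN_{\rm st}(\mathcal I)=\cN_0\,e^{N\sup_{\mathcal I}S+o(N)},\qquad
\EE\,\cN_{\rm vac}(\nu)=\cN_0\,e^{NS(2+\nu)+o(N)} .
\end{equation}
In particular $P_{\min}\equiv\EE\,\cN_{\rm vac}(0)/\EE\,\cN_{\rm st}(\RR)=e^{-N+o(N)}$.
\end{theorem}

\begin{theorem}[A single landscape]\label{T2}
Assume {\rm(A1)--(A3)} and fix $\nu\ge0$. In probability over the charges and the phases,
\begin{equation}\label{quenched}
\frac1N\ln\frac{\cN_{\rm vac}(\nu)}{\cN_0}\longrightarrow S(2+\nu).
\end{equation}
For each $\epsilon>0$ there is $\kappa>0$ such that, with probability tending to one, all but a fraction $e^{-\kappa N}$ of these vacua have the following two properties. The eigenvalue distribution of $H$ is within $\epsilon$, in the Wasserstein distance $W_1$, of the semicircle law on $[\nu,\nu+4]$. The energy satisfies
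\begin{equation}\label{energy}
\Big|U-\bar U+(2+\nu)|B|\sqrt{N/A}\Big|\le\epsilon\sqrt{NE}.
\end{equation}
\end{theorem}

The condition $P/N\to\infty$ is necessary for (\ref{quenched}) to hold for all $\nu$. If $P<N$ there are no vacua. If $N\le P\le CN$, then $\sup_\theta\|H\|\le C\|Q\|^2/\sqrt{NP}$ is bounded by a constant with probability tending to one, so $\cN_{\rm vac}(\nu)=0$ for large $\nu$.

For the smallest eigenvalues we use the same weighting as in the Gaussian literature, in which all vacua of all realizations of the phases count equally:
\begin{equation}
\pi(\,\cdot\,)=\frac{\EE\,\#\{\text{vacua with the property }\cdot\,\}}{\EE\,\cN_{\rm vac}(0)} .
\end{equation}
Let $\mathcal W_n=\mathsf X\mathsf X^T$, where $\mathsf X$ is an $n\times(n+3)$ matrix of independent standard real Gaussians. For every $j$, the $j$ smallest eigenvalues of $\frac n2\mathcal W_n$ converge jointly in law to finite positive variables $x_1<\dots<x_j$ \cite{RR}. This is a hard edge, or Bessel, process of the orthogonal class.

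\begin{theorem}[The smallest eigenvalues]\label{T3}
Assume {\rm(A1)--(A3)}. For typical charges and every fixed $j$, the law of $(N\lambda_1,\dots,N\lambda_j)$ under $\pi$ converges to that of $(x_1,\dots,x_j)$. In particular, for $t>0$,
\begin{equation}\label{law}
\pi(N\lambda_1>t)\longrightarrow e^{-t}\sum_{i\ge0}\frac{(2t)^i}{i!\,(i+1)!}=e^{-t}\,\frac{I_1(2\sqrt{2t})}{\sqrt{2t}},
\end{equation}
where $I_1$ is the modified Bessel function.
\end{theorem}

\section{The Hessian at a fixed gradient}\label{sec:fixed}

\subsection{Conditional probability distribution}

Put $k_a=q_a/\bar q$ and $\ell=\sqrt{N/P}\to0$. At a point $\theta$, all derivatives of $U$ are functions of the local phases $\phi=\delta+Q\theta\in\TT^P$, which are uniformly distributed. We have
\begin{equation}\label{gH}
g=\frac1{\sqrt P}\sum_as_ak_a,\qquad H=\frac\ell N\sum_ac_ak_ak_a^T,\qquad\text{and we set}\quad m=\frac\ell N\sum_ac_a ,
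\end{equation}
where
\[
s_a=\sqrt{P/|B|}\;\bar q\,\Lambda_a^4f_a'(\phi_a),\qquad c_a=\sqrt{P/A}\;\bar q^2\Lambda_a^4f_a''(\phi_a).
\]
These functions and their derivatives are uniformly bounded, and $\sum_a\langle s_a^2\rangle=\sum_a\langle c_a^2\rangle=P$. Below, $C$ and $\kappa$ denote large and small positive constants independent of $N$, and $o(1)$ for a matrix refers to the operator norm.

Away from its finitely many critical values, $s_a$ has the density $\rho_a(s)=(2\pi)^{-1}\sum|s_a'(\phi)|^{-1}$, summed over the solutions of $s_a(\phi)=s$. Given $s_a$, each solution has probability proportional to $1/|s_a'|$, that is, to $1/|c_a|$. The signs of $c_a$ at these solutions alternate around the circle. Therefore
\begin{equation}\label{centered}
\EE[c_a\mid s_a]=0 .
\end{equation}
We write $\EE_s$ and $\PP_s$ for conditioning on $s=(s_1,\dots,s_P)$. Under $\PP_s$ the gradient is fixed, and the $c_a$ are independent, bounded and centered.

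Let $\phi_a'$ be a conditionally independent copy of $\phi_a$ given $s_a$. Define
\begin{equation}\label{weights}
\sigma_a^2=\EE[c_a^2\mid s_a],\qquad \Delta_a=\big(c_a(\phi_a)-c_a(\phi_a')\big)_+,\qquad w_a=\EE[\Delta_a^2\mid\phi_a].
\end{equation}
Both $\sigma_a^2$ and $w_a$ are bounded functions of $\phi_a$ with mean $\langle c_a^2\rangle$.

Write $g=V^Ts$ with $V=Q/(\bar q\sqrt P)$. We define the measure $\MM_y(F)=\EE[F\,\delta(g-y)]$ on $\TT^P$ by
\begin{equation}\label{M}
\MM_y(F)=\det(V^TV)^{-1/2}\int_{V^Ts=y}\EE_s[F]\prod_a\rho_a(s_a)\,d^{P-N}s ,
\end{equation}
with $\rho_a=0$ at critical values. The Kac--Rice formula reads, for $F\ge0$,
\begin{equation}\label{KR}
\EE\sum_{\theta\text{ stationary}}F(\delta+Q\theta)=\cN_0\,(2\pi)^{N/2}\,\MM_0\big(|\det H|\,F\big).
\end{equation}
To verify it, note that $(\partial g/\partial\phi)\,Q=\sqrt{NA/|B|}\,H$. Hence $\mathcal Z=\{g=0,\ \det H\ne0\}$ is a submanifold of $\TT^P$ of codimension $N$. Apply the area formula to the map $(\phi,\theta)\mapsto\phi-Q\theta$ on $\mathcal Z\times\TT^N$, and then change variables from $\phi$ to $s$. Two exceptional sets may be dropped. At a point with $c_a=0$ the $a$-th coordinate vector is tangent to $\mathcal Z$, so such points form a null set. Also, no $s_a$ is constant on $\ker V^T$, since Lemma~\ref{L1} below gives $V^TV=I+o(1)$ with rows of norm $o(1)$. So the critical values form a null set as well.

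\subsection{Preparatory estimates}

The following lemmas are proved in Appendix~\ref{app}. For a matrix $Y\succeq0$ with $\Tr Y=1$, consider the numbers $X_a=k_a^TYk_a$. A prime on a sum or maximum means that the $N$ indices with the largest $X_a$ are omitted.

\begin{lemma}\label{L1}
For typical charges, $\max_a|k_a|^2\le2N$ and $P^{-1}\sum_ak_ak_a^T=I+o(1)$. For every $Y$ as above, the $N$ omitted values of $X_a$ have sum at most $CN\ln(1/\ell)$, and
\begin{equation}\label{rip}
{\max_a}'X_a\le C\ln(1/\ell),\qquad \frac1P\psum_aX_a^4\le C,\qquad \Big\|\frac1P\psum_a(1+X_a^2)k_ak_a^T\Big\|\le C .
\end{equation}
\end{lemma}

It follows that $\|H\|\le C/\ell$ and $|m|\le C/\ell$ for all phases. We call a quantity \emph{negligible} if, for every fixed $L$, it is eventually smaller than $\ell^{LN}$. A negligible set stays negligible when weighted by $|\det H|$.

\begin{lemma}\label{L2}
Fix finitely many families of uniformly bounded measurable functions $b_a(\phi_a)\ge0$ with $\sum_a\langle b_a\rangle=P$. For typical charges there is a set $\cR\subset\TT^P$ such that $\PP(\cR^c)$ and $\sup_y\MM_y(\cR^c)$ are negligible, and the following hold uniformly on $\cR$.
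\begin{itemize}
\item[(a)] The eigenvalue distribution of $H-mI$ is within $o(1)$ of $\rho_W$ in $W_1$.
\item[(b)] $P^{-1}\sum_ab_a=1+o(1)$ and $P^{-1}\sum_ab_ak_ak_a^T=I+o(1)$. For every unit vector $e$, $P^{-1}\sum_ab_a\min\{(k_a\cdot e)^2,1\}\ge\kappa$.
\item[(c)] For fixed $T$, uniformly in $Y$ and $0\preceq Y_1,Y_2\preceq TY$, with the prime referring to $Y$,
\[
\frac1P\psum_ab_a(k_a^TY_1k_a)(k_a^TY_2k_a)=\Tr Y_1\Tr Y_2+2\Tr Y_1Y_2+\kappa_4\sum_i(Y_1)_{ii}(Y_2)_{ii}+o(1).
\]
Here $\kappa_4$ is the fourth cumulant of $q_{11}/\bar q$.
\end{itemize}
\end{lemma}

We always include the families $\sigma_a^2$ and $w_a$. The term with $\kappa_4$ is the anisotropy discussed in Ref.~\cite{YV}, where $-\kappa_4$ is called $r$.

\begin{lemma}\label{L3}
The following hold for typical charges.
\begin{itemize}
\item[(a)] If $F=\exp\big(\ell\sum_ah_a(\phi_a)\big)$ with real $h_a$ uniformly bounded in $C^1$, then $\sup_y\MM_y(F)\le(2\pi)^{-N/2}e^{o(N)}\,\EE F$.
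\item[(b)] Uniformly for $|y|\le\sqrt N$, $\MM_y(1)\ge(2\pi)^{-N/2}e^{-|y|^2-o(N)}$.
\end{itemize}
\end{lemma}

Let $\omega_N$ be a positive negligible bound for $\sup_y\MM_y(\cR^c)$. We call $s$ \emph{good} if $\PP_s(\cR^c)\le\sqrt{\omega_N}$. By Markov's inequality the other values of $s$ have $\MM_y$-measure at most $\sqrt{\omega_N}$. Since $\sigma_a^2$ depends only on $s$, Lemma~\ref{L2}(b) holds for these weights whenever $s$ is good.

\section{Mean number of stationary points}\label{sec:mean}

All conditional estimates in this section are uniform over good $s$. For fixed complex $t$, Eq.~(\ref{centered}) gives
\[
\ln\EE_se^{t\ell c_a}=\tfrac12t^2\ell^2\sigma_a^2+O(\ell^3),\qquad
\frac{\EE_s[c_ae^{t\ell c_a}]}{\EE_se^{t\ell c_a}}=t\ell\sigma_a^2+O(\ell^2).
\]
Summing over $a$ and using $\ell^2/N=1/P$, we obtain
\begin{equation}\label{tilt}
\EE_se^{tNm}=e^{Nt^2/2+o(N)},\qquad \bar H_t\equiv\frac{\EE_s[He^{tNm}]}{\EE_se^{tNm}}=tI+o(1).
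\end{equation}

To bound determinants from above, majorize $\ln|\lambda|$ by the Lipschitz function $\frac12\ln(\lambda^2+\eta^2)$ and let $\eta\to0$ slowly. Lemma~\ref{L2}(a) then gives
\begin{equation}\label{detup}
|\det(H-\nu I)|\le e^{N\Omega(m-\nu)+o(N)}\quad\text{on }\cR .
\end{equation}
Consequently, for real $t$ and a nonempty closed set $\mathcal C\subset\RR$,
\begin{equation}\label{upper}
\EE_s\big[|\det(H-\nu I)|\,e^{tNm};\,m\in\mathcal C\big]\le\exp\Big(N\sup_{x\in\mathcal C}\big[\Omega(x-\nu)+tx-\tfrac12x^2\big]+o(N)\Big).
\end{equation}
Here we divide a bounded range of $m$ into short intervals and apply Chernoff's bound with (\ref{tilt}). Large $|m|$ is controlled by Hoeffding's bound $\PP_s(|m|>x)\le2e^{-\kappa Nx^2}$. The contribution of $\cR^c$ is negligible by the Cauchy--Schwarz inequality and (\ref{tilt}).

\subsection{Stationary points with a given average eigenvalue}

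Each term of $H$ has rank at most one, so $\det H$ is affine in each $c_a$. This is the property used for expected characteristic polynomials in Ref.~\cite{MSS}. By independence,
\begin{equation}\label{affine}
\big|\EE_s[\det H\,e^{tNm}]\big|=\big|\det\bar H_t\ \EE_se^{tNm}\big|=\exp\Big(N\big[\ln|t|+\tfrac12\operatorname{Re}t^2\big]+o(N)\Big).
\end{equation}
Given $x$, choose $t$ as in (\ref{S}). The function $x'\mapsto S(x')+x'\operatorname{Re}t$ has its unique maximum at $x$, and the maximum equals the bracket in (\ref{affine}). By (\ref{upper}), the region $|m-x|\ge\epsilon$ gives an exponentially small part of (\ref{affine}). Hence
\[
\EE_s\big[|\det H|;\,|m-x|<\epsilon\big]\ge e^{N[S(x)-|t|\epsilon]-o(N)} .
\]
The matching upper bound is (\ref{upper}) with $t=\nu=0$.

We now integrate over $s$ in (\ref{KR}). By Lemma~\ref{L3} the good values of $s$ have mass $(2\pi)^{-N/2}e^{o(N)}$, and the others are negligible. On $\cR$ we have $N^{-1}\Tr H=m+o(1)$. This proves the first formula of Theorem~\ref{T1}.

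\subsection{Probability of minima}

Let $\detp M$ equal $\det M$ if $M\succ0$, and zero otherwise. The function $c\mapsto\detp(M+ckk^T)$ is convex. Indeed, for $k\ne0$ it either vanishes identically or is a positive multiple of $(c-c_*)_+$ for some $c_*$. This property is familiar from the calculus of variations \cite{Sverak}; determinant weights are also used for matrix small-ball bounds in Ref.~\cite{AS}. It lets us bound the probability of positivity without a theorem on the edge of the spectrum.

\begin{lemma}\label{L4}
Fix $\nu\ge0$ and $\epsilon>0$. Uniformly over good $s$ and unit vectors $e$,
\[
\PP_s\big(H\succ\nu I+\tfrac12ee^T,\ |m-2-\nu|<\epsilon,\ \cR\big)\ge e^{-N(2+\nu)^2/2-o(N)} .
\]
\end{lemma}

\begin{proof}
Put $M=\nu I+\frac12ee^T$ and $t=1+\nu$. The tilt by $e^{tNm}$ preserves independence. Applying Jensen's inequality to one $c_a$ at a time, we get
\[
\EE_s\big[\detp(H-M)\,e^{tNm}\big]\ge\detp(\bar H_t-M)\,\EE_se^{tNm}=e^{Nt^2/2+o(N)} .
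\]
Also $\detp(H-M)\le|\det(H-\nu I)|$. At $m=\nu+x$ the bracket in (\ref{upper}) is $S(x)+x-\frac12+\frac12t^2$. Its unique maximum is $\frac12t^2$, at $x=2$. Hence the expectation is carried by the event in the statement. On that event the integrand is at most $\exp N[\frac12+t(t+1)+O(\epsilon)]$, by (\ref{detup}) and $\Omega(2)=\frac12$. The event therefore has probability at least $\exp N[-\frac12(t+1)^2-O(\epsilon)]$. This probability increases with $\epsilon$, so the error $O(\epsilon)$ can be made arbitrarily small.
\end{proof}

For $\nu>0$, Lemma~\ref{L2}(a) gives $N^{-1}\ln\det H=\Omega(2+\nu)+O(\epsilon)+o(1)$ on this event. Integration over $s$ yields the lower bound for $\EE\,\cN_{\rm vac}(\nu)$. The case $\nu=0$ follows by monotonicity in $\nu$ and continuity of $S$. Conversely, on $\cR$ the condition $\lambda_1>\nu$ forces $m\ge2+\nu-o(1)$. Since $S$ decreases on $[0,\infty)$, Eq.~(\ref{upper}) gives the upper bound. Theorem~\ref{T1} is proved.

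\subsection{Spectrum and energy at the minima}\label{sec:atypical}

The same upper bound shows that vacua with $\lambda_1>\nu$ which lie outside $\cR$, or have $|m-2-\nu|>\epsilon'$, give an exponentially small part of $\EE\,\cN_{\rm vac}(\nu)$. For small $\epsilon'$ the remaining ones have the spectrum stated in Theorem~\ref{T2}.

For the energy, put $\gamma=|B|/\sqrt{AE}$ and $u=(U-\bar U)/\sqrt{NE}+\gamma m$. Then $Nu=\ell\sum_ah_a(\phi_a)$ with smooth centered $h_a$. Integration by parts gives $\sum_a\langle h_ac_a\rangle=0$ and $\sum_a\langle h_a^2\rangle=(1-\gamma^2)P$. With $x=2+\nu$, Lemma~\ref{L3}(a) applied to $e^{N(xm\pm\epsilon u)}$ yields
\[
\MM_0\big(m\ge x-\epsilon',\ |u|>\epsilon\big)\le(2\pi)^{-N/2}e^{-N(x^2+\epsilon^2)/2+x\epsilon'N+o(N)} .
\]
Take $\epsilon'\ll\epsilon^2$ and use (\ref{detup}). As $\epsilon$ is arbitrary, vacua that violate (\ref{energy}) also give an exponentially small part of the mean.

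\section{Vacua of a single landscape}\label{sec:single}

By Markov's inequality and Sec.~\ref{sec:mean}, Theorem~\ref{T2} follows once we prove the lower bound in (\ref{quenched}). It is enough to treat $\nu>0$. We shall show that approximate minima occupy the expected volume, and then divide by the volume that one vacuum can account for.

Fix $0<\eta<\min(1,\nu/8)$. We shall choose a small radius $\varrho$ and put $\epsilon=\kappa_1\varrho$, where $\kappa_1$ is a small constant depending only on $\nu$ and the model. We take $\epsilon^2<\eta/2$. Write $j(\phi)=\big(g/(\epsilon\sqrt N),H\big)$, and measure such pairs by the larger of the Euclidean and operator norms. Let
\[
\cK=\big\{(y,H):\ |y|\le1,\ H\succeq\nu I,\ N^{-1}\ln\det H\ge\Omega(2+\nu)-\eta\big\},
\]
and let $\cK_i$ be its closed $i\eta$-neighborhood. Denote by $v_\epsilon$ the volume of a ball of radius $\epsilon\sqrt N$ in $\RR^N$. Integrating Lemmas~\ref{L3}(b) and \ref{L4} over $|g|\le\epsilon\sqrt N$ gives, for typical charges,
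\begin{equation}\label{varpi}
\PP(j\in\cK)\ge2\varpi,\qquad \varpi\equiv v_\epsilon(2\pi)^{-N/2}e^{-N(2+\nu)^2/2-\eta N}.
\end{equation}
Note that $(\kappa\varrho)^N\le\varpi\le(C\varrho)^N$, with constants independent of $\varrho$.

\subsection{Variation of the Hessian}

We claim that for sufficiently small $\varrho$ and typical charges,
\begin{equation}\label{cont}
\PP\Big(\sup_{|x|\le\varrho}\|H(\phi+Qx)-H(\phi)\|>\eta\Big)\le\varpi^2 .
\end{equation}
Fix a unit vector $e$ and put $X_a=(k_a\cdot e)^2$. By Lemma~\ref{L1}, the $N$ largest $X_a$ contribute $O(\ell\ln(1/\ell))$ to $e^THe$, whatever the phases. The rest is
\[
Z_x=\frac\ell N\psum_aX_a\,c_a(\phi_a+q_a\cdot x).
\]
By Hoeffding's inequality and (\ref{rip}), $Z_x-Z_{x'}$ is centered and sub-Gaussian with variance parameter
\[
\frac C{NP}\psum_aX_a^2\big(k_a\cdot(x-x')\big)^2\le\frac CN|x-x'|^2 .
\]
Dudley's tail bound \cite[Sec.~8.1]{Ver} then gives $\sup_{|x|\le\varrho}|Z_x-Z_0|\le C\varrho(1+t)$, except with probability $2e^{-t^2N}$. A union bound over a $\frac14$-net of $9^N$ vectors $e$ bounds the left side of (\ref{cont}) by $2\cdot9^Ne^{-\kappa\eta^2N/\varrho^2}$. For small $\varrho$ this is less than $(\kappa\varrho)^{2N}$. From now on $\varrho<1$ is fixed.

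\subsection{Volume of approximate minima}

Fix a large integer $L$ and write $Q=Q_0+Q_1$, where $Q_1$ keeps the entries $q_{ai}$ with $i\equiv a\pmod L$ and $Q_0$ keeps the others. Let $j_0(\phi)$ be defined by (\ref{gH}), with the rows $k_a^0$ of $Q_0/\bar q$ in place of $k_a=k_a^0+k_a^1$. For large $L$, and $\phi$ uniform and independent of $Q$,
\begin{equation}\label{jj0}
\PP_{Q,\phi}\big(\|j-j_0\|>\eta\big)\le\varpi^2 .
\end{equation}
Indeed, given $\phi$, the components of $g-g_0$ are independent, centered and sub-Gaussian with variance parameter $C/L$. For a unit vector $e$,
\[
e^T(H-H_0)e=(NP)^{-1/2}\sum_ac_a\,(k_a^1\cdot e)\big((k_a+k_a^0)\cdot e\big).
\]
The summands are independent and centered. Their sub-exponential norms are bounded, and the squares of these norms sum to at most $CP/L$. Bernstein's inequality and a net bound the probability in (\ref{jj0}) by
$C^N\exp[-\kappa\min(\eta^2\epsilon^2LN,\ \eta\sqrt{NP})]$, as required.

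Now define
\[
F(\phi)=\exp\big[-N^2\operatorname{dist}(j_0(\phi),\cK_1)\big],\qquad \bar F=\EE F,\qquad \mathcal V=\int_{\TT^N}F(\delta+Q\theta)\frac{d\theta}{(2\pi)^N}.
\]
The function $F$ depends on $Q_0$ but not on $Q_1$. By (\ref{varpi}), (\ref{jj0}) and Markov's inequality, with probability tending to one $Q_0$ satisfies $\bar F\ge\varpi$ and $\max_a|k_a^0|^2\le2N$. We condition on such a $Q_0$. Then $\ln F$ is Lipschitz in the maximum norm of $\phi$, with constant at most $CN^2P$. Averaging over $\delta$ and $Q_1$,
\begin{equation}\label{second}
\EE_{\delta,Q_1}\mathcal V=\bar F,\qquad
\EE_{\delta,Q_1}\mathcal V^2=\int\EE_{\delta,Q_1}\big[F(\delta)F(\delta+Q_0\theta+Q_1\theta)\big]\frac{d\theta}{(2\pi)^N}.
\end{equation}

We show that $Q_1\theta$ is nearly uniform for almost all $\theta$, in the manner of the leftover hash lemma \cite{ILL}. Let $\varphi$ be the characteristic function of one charge. The $n$-th Fourier coefficient of the law of $(Q_1\theta)_a$ on the circle is $\prod_{i\equiv a}\varphi(n\theta_i)$. For $n\ne0$ and $b\ge1$, the fraction of $\theta$ for which its modulus exceeds $e^{-N/b}$ is at most
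\[
e^N\big\langle|\varphi|^b\big\rangle^{\lfloor N/L\rfloor}.
\]
Since $|\varphi|<1$ almost everywhere, $\langle|\varphi|^b\rangle\to0$ as $b\to\infty$. Fix $b$ so large that these fractions, summed over the $L$ residues and over $1\le n\le e^{N/b}$, total at most $\varpi^3$.

The Erd\H os--Tur\'an inequality \cite{KN} bounds the discrepancy of a law on the circle, with Fourier coefficients $\hat\rho_n$, by $C(M^{-1}+\sum_{n=1}^M|\hat\rho_n|/n)$. For all remaining $\theta$ the discrepancy of each $(Q_1\theta)_a$ is thus at most $CNe^{-N/b}$. The rows are independent. Coupling quantiles, we can place $Q_1\theta$ within $CNe^{-N/b}$ of a uniform point of $\TT^P$ independent of $\delta$. Because $\ln P=o(N)$, this changes $F$ by a factor $1+o(1)$. Equation (\ref{second}) becomes
\[
\EE_{\delta,Q_1}\mathcal V^2\le(1+o(1))\bar F^2+\varpi^3 .
\]
Hence $\mathcal V\ge\varpi/2$ with probability tending to one.

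When $j_0\notin\cK_2$ we have $F\le e^{-\eta N^2}$. By Markov's inequality, the points $\theta$ at which one of the events in (\ref{cont}) and (\ref{jj0}) occurs fill a fraction $o(\varpi)$ of the torus, with probability tending to one. We are left with a set $\mathcal A\subset\TT^N$ of volume at least $(2\pi)^N\varpi/4$. At each of its points $j\in\cK_3$, and $H$ stays within $\eta$ of its central value on the surrounding ball of radius $\varrho$.

\subsection{From volume to number}

On the ball around $\theta\in\mathcal A$ we have $H\succeq(\nu-4\eta)I\succeq\frac\nu2I$. Recall that $\partial g/\partial\theta=\sqrt{NA/|B|}\,H$, and that $|g(\theta)|\le(1+3\eta)\epsilon\sqrt N$. If $\kappa_1$ is small, strong convexity gives a vacuum within $\varrho/3$ of $\theta$, with $\lambda_1\ge\nu-4\eta$. We assign $\theta$ to this vacuum.

All points assigned to one vacuum lie in the ball of radius $\varrho$ around any one of them, and $g$ is injective on that ball. On $\mathcal A$ we also have $\det H\ge e^{N[\Omega(2+\nu)-O(\eta)]}$. Changing variables from $\theta$ to $g$, the volume assigned to one vacuum is at most
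\[
(1+3\eta)^Nv_\epsilon\,(NA/|B|)^{-N/2}e^{-N[\Omega(2+\nu)-O(\eta)]}.
\]
Dividing the volume of $\mathcal A$ by this, we find $\cN_{\rm vac}(\nu-5\eta)\ge\cN_0e^{N[S(2+\nu)-O(\eta)]}$. The constants are locally uniform in $\nu>0$. Replacing $\nu$ by $\nu+5\eta$ and letting $\eta\to0$ proves Theorem~\ref{T2}.

\section{The smallest eigenvalues}\label{sec:edge}

By (\ref{KR}), the local phases at a vacuum have the law $d\pi\propto\detp H\,d\MM_0$. From Sec.~\ref{sec:atypical} and $|m|\le C/\ell=e^{o(N)}$ we know that
\begin{equation}\label{m2}
\pi(\cR^c)\ \text{is negligible},\qquad \EE_\pi|m-2|\to0 .
\end{equation}
We work with
\[
G=(NH)^{-1},\qquad p=\Tr G,\qquad X_a=k_a^TGk_a .
\]
The largest eigenvalues of $G$ can be read from its projection onto a fixed number of random vectors. A reduction of this kind was used by Tao and Vu for matrices with independent entries \cite{TV}. Here we shall derive a closed equation for the law of the projection.

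\subsection{An exact identity}

We use an exchangeable pair, as in Stein's method \cite{CStein}. If $c,c'$ are independent copies of a centered variable, then $\EE[c\psi(c)]=\EE[(c-c')_+(\psi(c)-\psi(c'))]$. Apply this to $c_a$, given $s$ and the other phases, with $\psi=\beta(H)\detp H$ and $\beta$ bounded. Put $d_a=\ell\Delta_a$ and $NH^{(a)}=NH-d_ak_ak_a^T$. The matrix $H^{(a)}$ can be positive only if $H$ is, and then $\detp H^{(a)}=(1-d_aX_a)_+\det H$. Hence
\begin{equation}\label{exchange}
\EE_\pi[c_a\beta(H)]=\EE_\pi\Big[\Delta_a\big\{\beta(H)-(1-d_aX_a)_+\,\beta(H^{(a)})\big\}\Big].
\end{equation}
The right side includes the average over $\phi_a'$. No approximation has been made, because the exchange leaves the gradient unchanged.

Take $\beta=1$, multiply by $\ell/N$ and sum. Since $\Delta_a\le C$,
\[
\EE_\pi m=\frac1P\sum_a\EE_\pi\big[\Delta_a\min(\ell^{-1},\Delta_aX_a)\big]\ge\frac\kappa P\sum_a\EE_\pi\big[w_a\min(\ell^{-1},X_a)\big].
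\]
If $G/p=\sum_iy_ie_ie_i^T$ is the spectral decomposition, then
\[
\min(\ell^{-1},X_a)\ge\min(\ell^{-1},p)\sum_iy_i\min\{(k_a\cdot e_i)^2,1\}.
\]
Lemma~\ref{L2}(b) and (\ref{m2}) now give
\begin{equation}\label{tight}
\EE_\pi\min(\ell^{-1},p)\le C .
\end{equation}
In particular $p$ is tight.

\subsection{The anisotropy drops out}

\begin{lemma}\label{L5}
For typical charges, $\max_iG_{ii}\to0$ in $\pi$-probability.
\end{lemma}

\begin{proof}
Fix a good $s$ and a coordinate vector $e$. Let $\tilde\PP_s$ be $\PP_s$ tilted by $e^{2Nm}$; it is a product measure. Let $\mathcal C$ be the convex set of $c\in[-C,C]^P$ for which $H\succeq\frac12ee^T$. Lemma~\ref{L4} with $\nu=0$ and arbitrarily small $\epsilon$, together with (\ref{tilt}), gives $\tilde\PP_s(\mathcal C)\ge e^{-o(N)}$.

Talagrand's inequality \cite{Tal} for a convex set and bounded independent coordinates states that
\[
\tilde\PP_s(\mathcal C)\ \tilde\PP_s\big(\operatorname{dist}(c,\mathcal C)>\epsilon\sqrt N\big)\le e^{-\kappa\epsilon^2N}.
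\]
If two points of the cube are within Euclidean distance $\epsilon\sqrt N$, their Hessians differ in norm by at most $C\epsilon+C\ell\ln(1/\ell)$. This follows from Lemma~\ref{L1}, applying Cauchy--Schwarz to the primed sum. Thus
\begin{equation}\label{deloc}
H\succeq\tfrac12ee^T-C\epsilon I
\end{equation}
fails with $\tilde\PP_s$-probability at most $e^{-\kappa\epsilon^2N+o(N)}$.

On $\cR\cap\{|m-2|\le\epsilon'\}$ we have $\detp H\,d\PP_s/d\tilde\PP_s\le e^{-3N/2+O(\epsilon'N)}$. By Theorem~\ref{T1} and Lemma~\ref{L3}, $\MM_0(\detp H)/\MM_0(1)=e^{-3N/2+o(N)}$. Taking $\epsilon'\ll\epsilon^2$ and using Sec.~\ref{sec:atypical}, we conclude that (\ref{deloc}) fails with exponentially small $\pi$-probability. It therefore holds for all $N$ coordinate vectors with probability tending to one. Taking its trace against $G^2$ gives
\[
G_{ii}^2\le(G^2)_{ii}\le2p/N+C\epsilon p^2 .
\]
Since $p$ is tight and $\epsilon$ is arbitrary, the lemma follows.
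\end{proof}

\subsection{Three relations for the resolvent}

Fix $n\ge1$ and $z_1,\dots,z_n>0$; constants may now depend on these. Define
\[
R_i=(NH+z_i)^{-1},\qquad r_i=\Tr R_i,\qquad X_{ai}=k_a^TR_ik_a\le X_a,
\]
\[
\Phi=\prod_{i=1}^n\det(I+z_iG)^{-1/2},\qquad D=G+\frac12\sum_{i=1}^n(G-R_i).
\]
For $d_aX_a<1$ put
\[
\Theta_a=(1-d_aX_a)\prod_{i=1}^n\Big(\frac{1-d_aX_a}{1-d_aX_{ai}}\Big)^{1/2},\qquad \tilde\Theta_a=\frac{\Theta_a}{1-d_aX_{a1}},
\]
and set both to zero otherwise. They satisfy
\begin{equation}\label{Theta}
0\le1-\tilde\Theta_a\le1-\Theta_a\le C\min(1,\ell X_a).
\end{equation}

We apply (\ref{exchange}) with $\beta=\Phi$, $\Phi r_1$ and $\Phi X_{a1}$, multiply by $\ell/N$, and sum over $a$. The formulas for a rank-one change of a determinant and an inverse, and $\Tr HR_1=1-z_1r_1/N$, give
\begin{align}
\EE_\pi[\Phi m]&=\EE_\pi\Big[\Phi\,\frac\ell N\sum_a\Delta_a(1-\Theta_a)\Big],\label{e1}\\
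\EE_\pi[\Phi mr_1]&=\EE_\pi\Big[\Phi\,\frac\ell N\sum_a\Delta_a\big\{r_1(1-\Theta_a)-\tilde\Theta_ad_a\,k_a^TR_1^2k_a\big\}\Big],\label{e2}\\
\EE_\pi\Big[\Phi\Big(1-\frac{z_1r_1}N\Big)\Big]&=\EE_\pi\Big[\Phi\,\frac\ell N\sum_a\Delta_aX_{a1}(1-\tilde\Theta_a)\Big].\label{e3}
\end{align}

\emph{Large $p$.} Each of the three sums, with its factor $\ell/N$, is at most
\[
C(1+r_1)\big(1+\min(\ell^{-1},p)\big)
\]
in modulus. For the first two this follows from (\ref{Theta}), $P^{-1}\sum_ak_ak_a^T\preceq2I$ and $R_1^2\preceq R_1/z_1$. The third is at most $CP^{-1}\sum_aX_{a1}\min(\ell^{-1},X_a)$, which is at most $Cr_1/\ell$. It is also at most $Cr_1(1+p)$. Indeed, by Lemma~\ref{L1} with $Y=R_1/r_1$, the $N$ largest $X_{a1}$ contribute at most $Cr_1\ell\ln(1/\ell)$ and the others at most $Cr_1p$.

Furthermore $\det(I+z_1G)\ge\max(1+z_1p,\,e^{z_1r_1})$, so $\Phi(1+r_1)\le C(1+p)^{-1/4}$. By (\ref{tight}) and (\ref{m2}), the region $p>T$ contributes $O(T^{-1/4})$ to either side of each equation. The set $\cR^c$ contributes $o(1)$.

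\emph{Bounded $p$.} On $\cR\cap\{p\le T\}$, use Lemma~\ref{L1} with $Y=G/p$. The $N$ indices with the largest $X_a$ contribute $O(T\ell\ln(1/\ell))$ to each sum. For all other indices $d_aX_a\le CT\ell\ln(1/\ell)\to0$, and
\[
1-\Theta_a=d_a\,k_a^TDk_a+O(d_a^2X_a^2),\qquad 1-\tilde\Theta_a=d_a\,k_a^T(D-R_1)k_a+O(d_a^2X_a^2).
\]
By (\ref{rip}) the error terms sum to $o(1)$. Averaging over $\phi_a'$ replaces $\ell\Delta_ad_a/N$ by $w_a/P$. We evaluate the resulting sums with Lemma~\ref{L2}(b) and (c). The term with $\kappa_4$ is at most $CT\max_iG_{ii}$ and vanishes in the limit by Lemma~\ref{L5}.

Write $[F]=\EE_\pi[\Phi F;\,p\le T]$, and let $\simeq$ denote equality up to $O(T^{-1/4})+o(1)$, with $N\to\infty$ at fixed $T$. Using (\ref{m2}) on the left sides, we have shown that
\begin{align}
[2]&\simeq[\Tr D],\label{l1}\\
[2r_1]&\simeq[r_1\Tr D-\Tr R_1^2],\label{l2}\\
[1]&\simeq[r_1\Tr D-r_1^2+2\Tr R_1D-2\Tr R_1^2].\label{l3}
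\end{align}
Subtract (\ref{l2}) from (\ref{l3}) and use $z_1R_1G=G-R_1$. Then eliminate $p$ with (\ref{l1}), which says that $(n+2)[p]\simeq[4+\sum_ir_i]$. The result is
\begin{equation}\label{closed}
z_1\Big[(r_1-1)^2+\Tr R_1^2+\sum_{i=1}^n\Tr R_1R_i\Big]\simeq\Big[4+\sum_{i=1}^nr_i-(n+2)r_1\Big].
\end{equation}

\subsection{The limiting distribution}

Let $\Xi$ be an independent $N\times n$ matrix of standard Gaussians. Put $W=\Xi^TG\,\Xi$, $Z=W-I$ and $z=\operatorname{diag}(z_i)$. The average of $e^{-\Tr zW/2}$ over $\Xi$ is $\Phi$. After tilting by this factor, the columns of $\Xi$ are independent Gaussians with covariances $(I+z_iG)^{-1}$. Under the tilt $W_{ii}$ has mean $r_i$, and $(Z^2)_{11}$ has as its mean the expression in the left bracket of (\ref{closed}).

Equation (\ref{closed}) is therefore the $(1,1)$ entry of the matrix relation
\begin{equation}\label{matrix}
\EE\Big[e^{-\Tr zW/2}\big\{zZ^2+(n+2)Z-(2+\Tr Z)I\big\}\Big]\longrightarrow0 .
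\end{equation}
We removed the cutoff $p\le T$ by tightness, since the integrand is a bounded function of $W\succeq0$. The other diagonal entries follow by relabeling. The off-diagonal entries vanish because the law of $W$ is invariant under conjugation by diagonal sign matrices. Orthogonal invariance extends (\ref{matrix}) to all $z\succ0$.

The matrices $Z$ are tight. Let $\mathsf P$ be a subsequential limit of their laws. It satisfies (\ref{matrix}) with equality. Let $\nabla$ be the gradient on symmetric matrices for the trace inner product, so that
\[
2\sum_j\nabla_{ij}(Z^2)_{jl}=(n+2)Z_{il}+\delta_{il}\Tr Z .
\]
Integrating by parts, and using uniqueness of the Laplace transform for tempered distributions supported in $W\succeq0$, we obtain
\begin{equation}\label{pde}
(\nabla\mathsf P)\,Z^2=\big(I-(n+2)Z\big)\mathsf P
\end{equation}
in the sense of distributions.

We first show by induction on $n$ that $\mathsf P(\det Z=0)=0$. Multiply (\ref{pde}) on the right by $(\operatorname{adj}Z)^2$:
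\[
(\det Z)^2\,\nabla\mathsf P=\big\{(\operatorname{adj}Z)^2-(n+2)\det Z\,\operatorname{adj}Z\big\}\mathsf P .
\]
Test this against $\chi(\det Z/\epsilon)\,\omega(Z)$, with smooth compactly supported $\chi,\omega\ge0$ and $\chi(0)=1$. The left side is $O(\epsilon)$. Letting $\epsilon\to0$ and taking the trace shows that $\operatorname{adj}Z=0$ almost surely on $\{\det Z=0\}$. For $n=1$ the adjugate is $1$. For $n>1$ its diagonal entries are principal minors of order $n-1$, which are almost surely nonzero by the induction hypothesis. This proves the claim.

On each connected component of $\{\det Z\ne0\}$, Eq.~(\ref{pde}) makes $\mathsf P$ a constant multiple of
\[
|\det Z|^{-(n+2)}e^{-\Tr Z^{-1}}dZ .
\]
If the matrices in the component have a negative eigenvalue, this is not integrable as that eigenvalue approaches zero, so the constant vanishes. Thus $Z\succ0$, and $Z^{-1}$ has density proportional to $\det Z^{-1}\,e^{-\Tr Z^{-1}}$. This is the law of $\frac12\mathcal W_n$. We have proved that, for every $n$,
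\begin{equation}\label{wishart}
\Xi^TG\,\Xi\ \Longrightarrow\ I+2\mathcal W_n^{-1}.
\end{equation}

The nonzero eigenvalues of $W/n$ are those of $G^{1/2}\Xi\Xi^TG^{1/2}/n$. Given $G$, the mean square Hilbert--Schmidt distance of this matrix from $G$ is $(p^2+\Tr G^2)/n\le2p^2/n$. Let first $N\to\infty$ and then $n\to\infty$. By tightness of $p$, the $j$ largest eigenvalues of $G$ converge in law to $(1/x_1,\dots,1/x_j)$. This is the first assertion of Theorem~\ref{T3}.

The law of $x_1$ is classical \cite{Forrester}, and the derivation is short. With $Z=2\mathcal W_n^{-1}$, shifting $Z^{-1}$ by $(t/n)I$ in its density gives
\[
\PP\big(nZ^{-1}\succ tI\big)=e^{-t}\,\EE\det(I+tZ/n)=e^{-t}\sum_{i=0}^n\binom ni\Big(\frac tn\Big)^i\frac{2^i}{(i+1)!}.
\]
Here an $i\times i$ principal submatrix of $Z$ has the law of $2\mathcal W_i^{-1}$, and $\det\mathcal W_i$ is a product of independent $\chi^2$ variables with $4,\dots,i+3$ degrees of freedom. Letting $n\to\infty$ gives (\ref{law}).

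\section{Some implications for axion cosmology}\label{sec:appl}

\subsection{Number and energy of the vacua}

For $f_a=1-\cos$ we have $A/|B|=\bar q^2$, so a typical landscape has
\begin{equation}
\cN_{\rm vac}(0)=\big(2\pi\bar q^2N/e^3\big)^{N/2}e^{o(N)}
\end{equation}
vacua. To this accuracy the number does not depend on $P$ in the range (A3). For equal scales $\Lambda_a=\Lambda$, almost all vacua have energy $\Lambda^4\big[P-(1+o(1))\sqrt{2NP}\big]$.

Vacua with a fixed gap $\nu>0$ are an exponentially small fraction of the total. By Theorem~\ref{T2}, a typical landscape nevertheless contains $N^{N/2}e^{O(N)}$ of them.

\subsection{The lightest axion}

Suppose the kinetic term is $\frac12F^2(\partial\theta)^2$. By Theorem~\ref{T3}, the smallest squared mass, in units of $F^{-2}\sqrt{A/N}$, converges in law under $\pi$ to $x_1$. This confirms, for the axion potential itself, the scale used in the discussion of vacuum stability in Ref.~\cite{YV}. We make no claim about the tunneling estimates built on that scale.

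In our variables, the saddle point estimate of Ref.~\cite{YV} for the probability that $N\lambda_1>t$ is $e^{-t}$. Equation (\ref{law}) has the same exponential rate at large $t$, but the Bessel factor matters elsewhere. The mean of the limit law is $(e^2-1)/2\approx3.2$ rather than $1$. Very light fields are also rarer: $\PP(x_1\le t)=t^2/6+O(t^3)$. This agrees with the linear vanishing of the density seen in the Fokker--Planck calculation of Ref.~\cite{YV}.

\section{Conclusions}\label{sec:concl}

Under assumptions (A1)--(A3), we have shown that an axion landscape has the vacuum statistics predicted by the Gaussian model. The number of vacua, to exponential order, and their energies and spectra were obtained for a single typical realization. The smallest eigenvalues, averaged over the phases, were found to follow the hard edge law of a real Wishart matrix. The shapes of the periodic terms and the charge distribution enter only through $\bar U$, $A$, $B$ and $E$. The anisotropy of the charges drops out because the light modes are spread over many axions.

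Several questions remain open. Our count of saddles and our law for the smallest eigenvalues are averages over the phases, and we have not shown that they hold in a single realization. We have not estimated the errors at moderate $N$. Finally, the charge matrices found in explicit Calabi--Yau compactifications are sparse, their scales are strongly hierarchical, and they give very few vacua \cite{Gendler}. They lie outside our assumptions, and it would be interesting to locate the boundary between the two regimes.

\appendix
\section{Proofs of the preparatory estimates}\label{app}

We use the Hoeffding, Bernstein and Hanson--Wright inequalities, and the standard norm and covariance bounds for sub-Gaussian matrices, as given in Ref.~\cite{Ver}. Let $J$ consist of the first $\lceil N\ell^{-1/2}\rceil$ indices, so that $N\ll|J|\ll\sqrt{NP}$.

\subsection{Lemma \ref{L1}}

Bernstein's inequality and $\ln P=o(N)$ give $\max_a|k_a|^2\le2N$ with probability tending to one. Bernstein's inequality and a net show that
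\begin{equation}\label{gram}
\frac1P\sum_ak_ak_a^T,\qquad \frac1P\sum_a\langle s_a^2\rangle k_ak_a^T,\qquad \frac1{|J|}\sum_{a\in J}k_ak_a^T
\end{equation}
are all $I+o(1)$ for typical charges.

A submatrix of $j$ rows has norm at most $C(\sqrt j+\sqrt N+t)$, except with probability $2e^{-t^2}$. Take $t^2=N+2j\ln(eP/j)$ and sum over all submatrices. Except with probability $Ce^{-N}$, for every $Y$ and every $j$ the sum of the $j$ largest $X_a$ is at most $C(N+j\ln(eP/j))$. In particular, for $j\ge N$ the $j$-th largest is at most $C\ln(eP/j)$. This proves all claims except the last bound in (\ref{rip}).

For that bound, fix a unit vector $e$. The $N$ indices with the largest $(k_a\cdot e)^2$ contribute at most $C\ell^2\ln^3(1/\ell)$ to the quadratic form. The others contribute at most $C$, by Cauchy--Schwarz and the fourth moment bounds.

We record a consequence of H\"older's inequality. Any $\eta P$ indices contribute at most $C\eta^{3/4}+o(1)$ to $P^{-1}\sum_ak_ak_a^T$, in norm. Similarly, $P^{-1}\sum_a(X_a-M)_+\le CM^{-3}+o(1)$.

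\subsection{Lemma \ref{L3}(a)}

Under the law tilted by $F$ the phases are independent, with densities that differ from the uniform one by $O(\ell)$ in $C^1$. Let $\varphi_a$ be the characteristic function of $s_a/\langle s_a^2\rangle^{1/2}$. This variable is bounded and has variance $1+O(\ell)$. Its density is bounded below on an interval, so $|\varphi_a(t)|\le1-\kappa\min(t^2,1)$. Since $f_a$ is analytic, van der Corput's lemma \cite[Ch.~VIII]{EStein} gives $|\varphi_a(t)|\le C|t|^{-\kappa}$. Hence $|\varphi_a(t)|\le(1+t^2)^{-\kappa}$, with a smaller $\kappa$ independent of $a$.

Let $\Gamma$ be the second matrix in (\ref{gram}). Write $(\langle s_a^2\rangle/P)^{1/2}\Gamma^{-1/2}k_a=\sqrt{\alpha_a}\,u_a$ with $|u_a|=1$, omitting zero rows. Then $\sum_a\alpha_au_au_a^T=I$, $\sum_a\alpha_a=N$ and $\alpha_a\le C\ell^2$. Ball's form of the Brascamp--Lieb inequality \cite{Ball} states that, for such vectors and $F_a\ge0$,
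\[
\int_{\RR^N}\prod_aF_a(\xi\cdot u_a)^{\alpha_a}d\xi\le\prod_a\Big(\int_\RR F_a\Big)^{\alpha_a}.
\]
As in Ball's work on sections of the cube, we combine it with Fourier inversion. The density of $g$ is at most
\[
(\det\Gamma)^{-1/2}\prod_a\Big(\frac1{2\pi}\int|\varphi_a(\sqrt{\alpha_a}\,t)|^{1/\alpha_a}dt\Big)^{\alpha_a}.
\]
The integrands converge to $e^{-t^2/2}$, uniformly in $a$, and are dominated by $(1+\kappa t^2)^{-1}$. The bound is thus $(2\pi)^{-N/2}e^{o(N)}$.

The same argument applies to $g_J=P^{-1/2}\sum_{a\in J}s_ak_a$, with $\alpha_a\le CN/|J|\to0$. It bounds the density of $g_J$ by $(CP/|J|)^{N/2}\le\ell^{-N}$. By Fubini's theorem, $\MM_y(F)/\EE F$ is for every $y$ the convolution of this bounded density with the density of $g-g_J$. It is therefore continuous in $y$, and bounds valid almost everywhere hold everywhere. We also obtain
\begin{equation}\label{transfer}
\MM_y(\mathcal B)\le\ell^{-N}\,\PP(\mathcal B)
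\end{equation}
for every event $\mathcal B$ that does not depend on the phases in $J$.

\subsection{Lemma \ref{L2}}

We first bound two kinds of deviation in the joint law of $Q$ and $\phi$, restricted to charges that satisfy Lemma~\ref{L1} and (\ref{gram}).

\emph{Empirical averages.} Let $\chi$ be a bounded Lipschitz function on $\RR^2$, and let $k$ be a fresh copy of a row. Consider
\begin{equation}\label{defect}
\sup_{|e|=|e'|=1}\Big|\frac1P\sum_ab_a\,\chi(k_a\cdot e,k_a\cdot e')-\EE_k\chi(k\cdot e,k\cdot e')\Big| .
\end{equation}
The expression is Lipschitz in $(e,e')$ with a bounded constant. Hoeffding's inequality and a net of size $(C/\epsilon)^{2N}$ show that (\ref{defect}) exceeds $\epsilon$ with probability at most $e^{-\kappa P}$, where $\kappa$ depends on $\epsilon$ and $\chi$.

\emph{The spectrum.} Fix the phases and write $H-mI=\sum_aK_a$, with $K_a=c_a(k_ak_a^T-I)/\sqrt{NP}$. For the concentration estimate we may set $K_a=0$ when $|k_a|^2>2N$. This does nothing for the charges under consideration, and changes the means below by $o(1)$. If $|F'|,|F''|\le1$, then for symmetric $M$,
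\[
\Tr F(M+K_a)=\Tr F(M)+\Tr F'(M)K_a+O(\ell^2),
\]
because $\Tr K_a^2\le C\ell^2$.

Expose the rows one at a time. The $a$-th martingale increment of $\Tr F(H-mI)$ is the centered version of $\Tr B_aK_a$, plus $O(\ell^2)$, where $B_a$ is predictable and $\|B_a\|\le1$. The truncated variable $k_a^TB_ak_a-\Tr B_a$ is bounded by $3N$, so by Hanson--Wright it is sub-Gaussian with variance parameter $CN$. The increments thus have variance parameter $C(P^{-1}+\ell^4)$. A deviation of size $\epsilon N$ has probability at most $2e^{-\kappa\epsilon^2\min(P,N^2)}$.

The mean is given by a weighted version of the Bai--Yin law \cite{BY}. For non-real $z$, let $R=(H-mI-z)^{-1}$, and let $R_a$ omit $K_a$. Expand $R$ to second order in $K_a$ in the identity $N+z\Tr R=\sum_a\Tr K_aR$. Averaging over $k_a$,
\[
\EE\Tr K_aR_a=0,\qquad \EE\Tr(K_aR_a)^2=\frac{c_a^2}{NP}\big[(\Tr R_a)^2+O(N)\big],
\]
and the remainder is $O(\ell^3)$. With the concentration just proved, $h=N^{-1}\EE_Q\Tr R$ satisfies
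\[
1+zh+\Big(\frac1P\sum_ac_a^2\Big)h^2=o(1).
\]
This identifies the semicircle law of variance $P^{-1}\sum_ac_a^2$. That variance is within any fixed distance of $1$, except with phase probability $e^{-\kappa P}$. Also $N^{-1}\EE_Q\Tr(H-mI)^2$ is bounded, so the means of test functions of linear growth converge. Closeness to $\rho_W$ in $W_1$ is implied by closeness for finitely many smooth test functions, including $\sqrt{1+\lambda^2}$. Hence the distance in part (a) exceeds $\epsilon$ with joint probability at most $e^{-\kappa\min(P,N^2)}$.

\emph{Fixing the charges and the gradient.} By Markov's inequality, both bounds hold for the phase probability at typical charges, with a smaller $\kappa$. They are negligible, since $N\ln(1/\ell)=o(\min(P,N^2))$. Changing all phases in $J$ changes (\ref{defect}) by $O(|J|/P)$, and changes $H$ and $m$ by $O(\ell^{1/2})$. So the event that a deviation exceeds $\epsilon$ lies in an event independent of these phases, on which it exceeds $\epsilon/2$. By (\ref{transfer}) its $\MM_y$-measure is negligible, uniformly in $y$.

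We use the countable family $\chi(u,v)=1$, $\min(u^2,M)$ and $\min(u^2,M)\min(v^2,M)$, with $M\in\mathbb N$. A diagonal argument gives a set $\cR$, with negligible complement, on which each deviation is $o(1)$. Part (a) follows. Part (b) follows by letting $M\to\infty$, using the remark after the proof of Lemma~\ref{L1}. Its last claim uses $\EE_k\min\{(k\cdot e)^2,1\}\ge\kappa$, which is the Paley--Zygmund inequality.

For (c), diagonalize $Y_1=\sum_iy_ie_ie_i^T$ and replace $k_a^TY_1k_a$ by $\sum_iy_i\min\{(k_a\cdot e_i)^2,M\}$. Do the same for $Y_2$. The truncation error has empirical mean at most $CTM^{-3}+o(1)$. It is bounded by $TX_a$, whose primed fourth moment is bounded. By H\"older's inequality its primed mean square is small for large $M$. In the truncated sum the omitted indices contribute $O(T^2M^2N/P)$, and (\ref{defect}) applies to each pair of eigenvectors. Letting $M\to\infty$ gives $\EE_k[(k^TY_1k)(k^TY_2k)]$, which is the right side of (c).

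\subsection{Lemma \ref{L3}(b)}

We use the one-dimensional moment map \cite{CK,Fathi}. On the range of $s_a$ the density $\rho_a$ is bounded below, and its mean is zero. Define
\[
\tau_a(s)=\frac1{\rho_a(s)}\int_s^\infty x\rho_a(x)\,dx,\qquad \xi_a=\int_0^{s_a}\frac{dx}{\tau_a(x)} .
\]
The function $\tau_a$ is bounded, is positive and continuous off a finite set, and has mean $\langle s_a^2\rangle$. Direct differentiation shows that $\xi_a$ has a density $e^{-\psi_a}$ on $\RR$, with $\psi_a'(\xi_a)=s_a$ and $\psi_a''=\tau_a$ almost everywhere.

Write $\xi=\xi^\perp+Vx$, with $V^T\xi^\perp=0$. Given $\xi^\perp$, the vector $x\in\RR^N$ has density proportional to $e^{-\Psi(x)}$, where $\Psi=\sum_a\psi_a(\xi_a)$ is convex and
\[
\nabla\Psi=g,\qquad \nabla^2\Psi=\frac1P\sum_a\tau_a(s_a)k_ak_a^T .
\]

Fix a small $\epsilon>0$. With probability $1-o(1)$, the bound $\|\nabla^2\Psi-I\|\le\epsilon$ holds on the ball of radius $10\sqrt N$ around the sampled point. At the center it follows from Lemma~\ref{L2}(b) with $b_a=\tau_a$. Within the ball $s$ moves by $O(\sqrt N)$, so for each $\eta>0$ only $o(P)$ coordinates move by more than $\eta$. If $\eta$ is small, then with probability $1-o(1)$ all but an arbitrarily small fraction of the $s_a$ have an $\eta$-neighborhood on which $\tau_a$ oscillates by less than $\epsilon/4$. This is uniform in $a$ by (A2). The exceptional indices contribute little, by the remark after the proof of Lemma~\ref{L1}.

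Since $\EE|g|^2=(1+o(1))N$, with probability at least $\frac12$ we also have $|g|\le2\sqrt N$ at the center. For such $\xi^\perp$, the minimum $x_*$ of $\Psi$ lies within $3\sqrt N$ of the center. By convexity,
\[
\Psi(x)-\Psi(x_*)\ge\min\big\{\tfrac12(1-\epsilon)|x-x_*|^2,\ 3\sqrt N|x-x_*|\big\},
\]
and hence $\int e^{-\Psi}\le2e^{-\Psi(x_*)}\big(2\pi/(1-\epsilon)\big)^{N/2}$.

Every $|y|\le\sqrt N$ equals $\nabla\Psi(x)$ at a point of the ball with $\Psi(x)-\Psi(x_*)\le|y|^2$. The Jacobian of $\nabla\Psi$ on the ball is at most $(1+\epsilon)^N$. The conditional density of $g$ at $y$ is therefore at least $\frac12(2\pi)^{-N/2}e^{-|y|^2-C\epsilon N}$. Averaging over $\xi^\perp$, using continuity of $\MM_y(1)$ in $y$, and letting $\epsilon\to0$ completes the proof.

\end{document}
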